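# Smoothed PLDA with Bounded Dual Steps Is Slow on a Maximum of Three Smooth Functions, Even When Tuned in Hindsight

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothed proximal linear descent ascent (smoothed PLDA) finds an $\epsilon$-game stationary point of a nonconvex-concave problem in $\mathcal O(\epsilon^{-4})$ iterations. We determine how far tuning can improve this bound. The parameters may change at every iteration and may be chosen with full knowledge of the instance. We require that the smoothing parameter be at least the smoothness constant $L$ and that the dual steps be $\mathcal O(1/L)$.

Let $N$ be nonincreasing with $\int_0^1\epsilon^3N(\epsilon)\,d\epsilon<\infty$, for example $N(\epsilon)=\epsilon^{-4}/\ln^2(e/\epsilon)$. We construct one maximum of three smooth functions on $\mathbb R^5$, with one starting point, on which every such run needs $\Omega(N(\epsilon))$ iterations for all small $\epsilon$. The integral condition cannot be relaxed. On the same instance, constant positive parameters keep the stationarity residual bounded away from zero forever. With $\epsilon$-dependent instances, the construction also shows that the $\mathcal O(\epsilon^{-4\theta})$ bound under a dual Kurdyka-Łojasiewicz exponent $\theta\in(1/2,1)$ is tight for all such runs.

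## 1. Introduction

We consider minimax problems

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}F(x,y),\tag{1.1}$$

where $\mathcal X$ is closed and convex, $\mathcal Y$ is compact and convex, and $F$ is concave in $y$ but need not be convex in $x$. A basic example is the *finite maximum*, where $F(x,y)=\sum_l y_lf_l(x)$ and $\mathcal Y$ is the probability simplex.

Smoothed gradient descent ascent (smoothed GDA) [14] reaches $\epsilon$-game stationarity on smooth problems in $\mathcal O(\epsilon^{-4})$ iterations. On finite maxima it needs only $\mathcal O(\epsilon^{-2})$ iterations, under strict complementarity and a boundedness assumption. Smoothed PLDA [1] extends the method to nonsmooth composite objectives; see also [10]. It keeps the $\mathcal O(\epsilon^{-4})$ bound and improves it to $\mathcal O(\epsilon^{-2\max\{2\theta,1\}})$ under a dual Kurdyka-Łojasiewicz (KŁ) condition with exponent $\theta$. Extending this analysis to finite maxima is proposed in [1] as future work.

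The factor $\epsilon^{-2}$ between the two rates of [14] comes from an averaging parameter $\beta$, which the general analysis sets to order $\epsilon^2$. The closest lower bound we know is due to Li, Nagarajan, Pan and Zhang [9, Corollary 3.1]. They prove that smoothed GDA needs $\Omega(\epsilon^{-4})$ iterations, under step-size conditions that prescribe $\beta=\Theta(\epsilon^2)$. For plain GDA, there are lower bounds for prescribed step sizes [11] and, on Polyak-Łojasiewicz games, for nonincreasing steps with a fixed ratio [7]. Cycling examples appear in [8, 12]. Oracle lower bounds cannot give the exponent 4, because the deterministic oracle complexity of game stationarity for smooth problems is $\Theta(\epsilon^{-5/2})$ [13]; see also [15].

This leaves the following question. **Can a better balance between the primal and dual updates make smoothed PLDA faster, at least on the maximum of a few smooth functions?**

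We show that the exponent cannot be improved while the dual steps are $\mathcal O(1/L)$, as they are in [1]. Our bounds apply to the sum of the dual step sizes. The instance is fixed before the parameters are chosen, so adaptive, randomized and hindsight-optimal rules are all covered. In the main theorem it is also fixed before the accuracy is chosen, and an integral test characterizes the lower bounds that a single instance can impose. Table 1 compares the results.

**Table 1:** Complexity of $\epsilon$-game stationarity. Schedules are defined in Section 3.

| | Method and parameters | Instances | Bound |
|---|---|---|---|
| [1] | smoothed PLDA, $\beta\asymp\epsilon^2$ | composite, concave | $\mathcal O(\epsilon^{-4})$ |
| [14] | smoothed GDA, constant parameters | finite maxima, extra assumptions | $\mathcal O(\epsilon^{-2})$ |
| [9] | smoothed GDA, $\beta\asymp\epsilon^2$ | smooth, concave | $\Omega(\epsilon^{-4})$ |
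| [13] | any deterministic first-order method | smooth, concave, depending on $\epsilon$ | $\Omega(\epsilon^{-5/2})$ |
| Theorem 3.5 | smoothed PLDA, any schedule with $\alpha_k=\mathcal O(1/L)$ | one maximum of three functions | $\Omega(N(\epsilon))$ if $\int_0^1\epsilon^3N<\infty$ |
| Theorem 3.6 | same | concave, KŁ exponent $\theta\in(\frac12,1)$, depending on $\epsilon$ | $\Omega(\epsilon^{-4\theta})$ |

The proof constructs a region that primal and dual steps cannot leave, whatever their order, and in which the primal gradient stays large. Several ingredients have precedents. Spiral landscapes are classical counterexamples for gradient flows [2]. A long, flattening slope is the standard slow example for gradient descent [3], and the distinction between fixed-instance and worst-case rates is studied in [6]. Auxiliary sequences that remove memory from an iteration are common in the analysis of momentum [5]. Our upper bounds follow from the estimates of [1].

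## 2. Preliminaries

Write $f:=\max_{y\in\mathcal Y}F(\cdot,y)$. We work in the setting of [1].

**Assumption 2.1 (Problem setup)** *The function $f$ is bounded below on $\mathcal X$, and the following hold.*

(a) *$F(\cdot,y)=h_y\circ c_y$, where $h_y$ is convex and $L_h$-Lipschitz, $c_y$ has an $L_c$-Lipschitz Jacobian, and $L=L_hL_c$.*

(b) *$F(x,\cdot)$ is concave and differentiable, and $\nabla_yF$ is $L$-Lipschitz on $\mathcal X\times\mathcal Y$.*

We call such an instance *$L$-smooth* if $\mathcal X=\mathbb R^n$, $\nabla F$ is $L$-Lipschitz, $h_y$ is the identity and $c_y=F(\cdot,y)$. All our hard instances are of this kind. The next assumption is used only where stated.

**Assumption 2.2 (Dual KŁ property)** *For some $\mu>0$ and $\theta\in(0,1)$, and all $(x,y)\in\mathcal X\times\mathcal Y$,*

$$\operatorname{dist}(0,-\nabla_yF(x,y)+\partial\iota_{\mathcal Y}(y))\ge\mu\,(f(x)-F(x,y))^\theta .$$

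Let $d_r(y,z):=\min_{x\in\mathcal X}\{F(x,y)+\frac r2\|x-z\|^2\}$ and $p_r(z):=\min_{x\in\mathcal X}\{f(x)+\frac r2\|x-z\|^2\}$. With $r=3L$, the potential function of [1, 14] is

$$\Phi(x,y,z):=F(x,y)+\tfrac{3L}2\|x-z\|^2-2d_{3L}(y,z)+2p_{3L}(z)\ \ge\ \inf f .$$

**Definition 2.3 (Stationarity measure)** *A pair $(x,y)$ is $\epsilon$-game stationary ($\epsilon$-GS) if*

$$\|\nabla_zd_{3L}(y,x)\|\le\epsilon\quad\text{and}\quad\operatorname{dist}(0,-\nabla_yF(x,y)+\partial\iota_{\mathcal Y}(y))\le\epsilon .$$

On an $L$-smooth instance, the minimizer $\hat x$ defining $d_r(y,x)$ satisfies $\nabla_xF(\hat x,y)=r(x-\hat x)=\nabla_zd_r(y,x)$. Hence

$$(x,y)\text{ is }\epsilon\text{-GS}\quad\Longrightarrow\quad\|\nabla_xF(x,y)\|\le2\epsilon.\tag{2.1}$$

The lower bounds use only (2.1), which also holds with any $r>L$ in place of $3L$. Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

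## 3. Lower Bound Analysis of Smoothed PLDA

A *schedule* is any sequence of parameters with

$$r_k\ge L,\qquad\lambda_k\ge0,\qquad\alpha_k\ge0,\qquad\beta_k\in[0,1].$$

> **Algorithm 1: Smoothed PLDA with a schedule**
>
> **Input:** $x^0$, $y^0$ and $z^0=x^0$. For $k=0,1,2,\dots$:
>
> $x^{k+1}:=\operatorname{argmin}_{x\in\mathcal X}\big\{h_{y^k}\big(c_{y^k}(x^k)+\nabla c_{y^k}(x^k)^\top(x-x^k)\big)+\frac{\lambda_k}2\|x-x^k\|^2+\frac{r_k}2\|x-z^k\|^2\big\}$
>
> $y^{k+1}:=\operatorname{proj}_{\mathcal Y}\big(y^k+\alpha_k\nabla_yF(x^{k+1},y^k)\big)$
>
> $z^{k+1}:=z^k+\beta_k(x^{k+1}-z^k)$

On a smooth instance this is smoothed GDA, with primal update

$$x^{k+1}=\frac{\lambda_kx^k+r_kz^k-\nabla_xF(x^k,y^k)}{\lambda_k+r_k}.\tag{3.1}$$

Taking $\beta_k=1$ gives alternating GDA with arbitrary primal steps in $(0,1/L]$. Taking $\alpha_k=0$ or $\beta_k=0$ for several iterations gives multi-loop variants.

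**The instance.** Identify $\mathbb R^2$ with $\mathbb C$. The primal variable is $x=(w,v,t)\in\mathbb C\times\mathbb C\times\mathbb R$, with $w=\rho e^{i\varphi}$. The dual domain is the triangle $\mathcal T$ with vertices $2e^{2\pi il/3}$, $l=1,2,3$. It contains the unit disc and lies in the disc of radius 2.

Set $\kappa=1/100$. We use three further absolute constants, chosen in this order: $R$ large, $\omega$ large and $\eta$ small. Fix a nondecreasing $C^\infty$ function $\chi$ equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$. Put

$$a(\rho):=\int_0^\rho\big(1-\chi(u/2)\big)\,du .$$

Thus $a$ is concave and 1-Lipschitz, equals $\rho$ on $[0,1]$, and is constant on $[2,\infty)$.

A *profile* is a nonincreasing $C^2$ function $\sigma:\mathbb R\to(0,\eta]$, constant on $(-\infty,0]$, with

$$|\sigma'|\le\eta,\qquad\sigma|\sigma''|\le1,\qquad\int_0^\infty\sigma<\infty .$$

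Abbreviate $a=a(\rho)$ and $\sigma=\sigma(t)$, and define

$$b:=\frac{\omega v}{\rho},\qquad\xi:=\varphi+\ln\rho,\qquad Z:=\omega\int_0^t\frac{du}{\sigma(u)},$$

$$n:=\chi\Big(\frac\rho\sigma\Big)\Big[\Big(1-\chi\Big(\frac{\rho}{2R\sigma}\Big)\Big)e^{i\xi}+\chi\Big(\frac{\rho}{2R\sigma}\Big)\Big].$$

Our function is $G:=S+M$, where

$$S(w,v,y):=\rho a\sum_{j:\ j^{100}=w/\rho}\Big(1-\chi\Big(\frac{|b-j|}{2\kappa}\Big)\Big)\Big[\langle y,j\rho^{-i\kappa}\rangle-\frac12+\frac{|b-j|^2}{\omega}\Big],$$

$$M(w,t):=-40\,\omega\int_0^t\sigma(u)\,du-160\,\sigma^2\operatorname{Re}(e^{-iZ}n).$$

At $w=0$ we set $S=n=0$. The roots $j$ are more than $4\kappa$ apart, so at most one summand is nonzero. The function $G$ is affine in $y$.

Informally, $S$ is a spiral funnel. Moving $w$ inward rotates the dual gradient away from $y$, and a lagging $y$ pushes $w$ outward. Between these two regimes the primal gradient points sideways and does not vanish. The variable $v$ selects a root $j$, which slows the rotation enough to make the corners of $\mathcal T$ harmless.

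The term $M$ lets $t$ descend a long slope, but only while $\rho$ is of order $\sigma$. There the dual gradient has size of order $\sigma^2$. Each decrease of order $\sigma^2$ along the slope therefore costs a total dual step size of order $\sigma^{-2}$.

**Proposition 3.1 (Regularity)** *There is an absolute constant $C_1$ such that, for every profile, $\nabla G$ is $C_1$-Lipschitz on $\mathbb R^5\times\mathcal T$ and*

$$\|\nabla_{w,v}G\|\le C_1a,\qquad\|D_{w,v}\nabla_yG\|\le C_1a,\qquad|\partial_tG|\le C_1\sigma .$$

*Moreover, $\max_{|y|\le1}G(x,y)\ge-40\omega\int_0^\infty\sigma-160\sigma(0)^2$ for every $x$.*

**The invariant region.** When $|b-j|\le\kappa$ for a root $j$, write

$$e^{i\psi}:=j\rho^{-i\kappa},\qquad q=P+iQ:=\bar y\,e^{i\psi},\qquad h(q):=P-\tfrac12+3\kappa Q .$$

Also set

$$\zeta:=Z-\xi,\qquad H(\zeta):=7\cos\zeta+\sin2\zeta,\qquad B:=\ln\rho+\frac{\sigma^2H(\zeta)}{\omega^2\rho^2}.$$

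A state $(x,y)\in\mathbb R^5\times\mathcal T$ is *good* if

- **(G1)** $\rho\ge\sigma$ and $B\ge\ln(2\sigma)$;
- **(G2)** $|b-j|\le\kappa$ for some root $j$;
- **(G3)** $h(q)\ge\frac54\kappa^2$ and $|q|\ge\frac12$.

The *initial state* is $w=3\sigma(0)$, $v=w/\omega$, $t=0$, $y=\rho^{-i\kappa}$. It has $b=j=q=1$ and is good. At every good state, $a\ge\sigma$.

We consider two kinds of moves from a good state.

- A *primal move* replaces $x$ by $x-\tau(\nabla_xG(x,y)+e)$, where $0\le\tau\le\eta$, $\|e_{w,v}\|\le\eta a$ and $|e_t|\le\eta\sigma$.
- A *dual move* of size $\alpha\ge0$ replaces $y$ by $\operatorname{proj}_{\mathcal T}(y+\alpha(\nabla_yG(x,y)+e))$, where $|e|\le\eta\rho a$.

**Proposition 3.2 (Invariance)** *Both kinds of moves take good states to good states. At every good state, $\|\nabla_xG\|\ge\kappa^2a/3$.*

**Proposition 3.3 (Cost of progress)** *Let $T\ge0$ and $T'\ge T+\sigma(0)$. If a finite sequence of moves leads from the initial state to a state with $t\ge T'$, then the sizes of its dual moves satisfy*

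$$\frac{T'-T}{\sigma(T)^3}\le C_2\Big(\sigma(0)^{-2}+\sum\alpha\Big),\tag{3.2}$$

*where $C_2$ is an absolute constant.*

Every finite run of Algorithm 1 is closely followed by a sequence of moves. The step sizes of these moves depend on future parameters, which is harmless because the two propositions allow arbitrary choices. This gives the next result.

**Proposition 3.4 (Runs of the algorithm)** *There is an absolute constant $r_*$ with the following property. Run Algorithm 1 on $G-\frac m2|y|^2$ from the initial state, with all $r_k\ge r_*$.*

(a) *Let $T,T'$ be as in Proposition 3.3 and $0\le m\le\eta\sigma(T')^2/4$. If $\|\nabla_xG(x^K,y^K)\|<\kappa^2\sigma(T')/4$, then (3.2) holds with $\sum\alpha=\sum_{k<K}\alpha_k$.*

(b) *Let $m=0$ and $\Lambda\ge1$. If $\alpha_k(\lambda_k+r_k)\le\Lambda\beta_k$ for all $k$, then $\|\nabla_xG(x^k,y^k)\|\ge c\min\{\sigma(0),\Lambda^{-1/2}\}$ for all $k$.*

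The main results follow by choosing the profile.

**Theorem 3.5 (One maximum of three functions)** *There are absolute constants $\epsilon_*,c>0$ such that the following holds. Let $N:(0,1]\to[0,\infty)$ be nonincreasing with*

$$\int_0^1\epsilon^3N(\epsilon)\,d\epsilon<\infty .\tag{3.3}$$

*There are a 1-smooth instance $F(x,y)=\sum_{l=1}^3y_lf_l(x)$, with $x\in\mathbb R^5$ and $y$ in the simplex, and a starting point such that every schedule satisfies:*

(a) *If $0<\epsilon\le\epsilon_*$ and $(x^K,y^K)$ is $\epsilon$-GS, then $\sum_{k<K}\alpha_k\ge N(\epsilon)$.*

(b) *If $\Lambda\ge1$ and $\alpha_k(\lambda_k+r_k)\le\Lambda\beta_k$ for all $k$, then no iterate is $c\Lambda^{-1/2}$-GS.*

*Conversely:*

(c) *For every instance satisfying Assumption 2.1 and every starting point, there is a schedule with constant $\alpha_k\le1/(10L)$ whose first $\epsilon$-GS index $K(\epsilon)$ satisfies $\int_0^1\epsilon^3K(\epsilon)\,d\epsilon<\infty$.*

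Thus, for dual steps at most $1/L$ and any $\gamma>0$, a single instance can force $\Omega(\epsilon^{-4}/\ln^{1+\gamma}(1/\epsilon))$ iterations for all small $\epsilon$. No instance can force this with $\gamma=0$.

**Theorem 3.6 (Worst-case complexity)** *Let $L,D,\Delta,\epsilon>0$. Consider instances and starting points that satisfy Assumption 2.1, $\operatorname{diam}\mathcal Y\le D$ and $\Phi(x^0,y^0,x^0)-\inf f\le\Delta$. In the concave case put $s:=D$. In the KŁ case, also impose Assumption 2.2 with given $\mu>0$ and $\theta\in[\frac12,1)$, and put*

$$s:=\min\{D,\ (\epsilon^2/L)^{1-\theta}/\mu\}.$$

*Suppose that $\epsilon\le c\min\{Ls,\sqrt{L\Delta}\}$ for a sufficiently small absolute constant $c$. In both cases:*

(a) *The class contains an $L$-smooth instance, with $x\in\mathbb R^5$ and $\mathcal Y$ a triangle, on which every schedule reaching an $\epsilon$-GS iterate $(x^K,y^K)$ has $\sum_{k<K}\alpha_k\ge cL^2\Delta s^2\epsilon^{-4}$.*

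(b) *One constant schedule with $\alpha_k\le1/(10L)$ reaches an $\epsilon$-GS iterate within $CL^3\Delta s^2\epsilon^{-4}$ iterations on the whole class.*

For dual steps $\mathcal O(1/L)$ and small $\epsilon$, the best-tuned worst-case complexity is therefore

$$\Theta\big(L^3D^2\Delta\,\epsilon^{-4}\big)\ \text{ in the concave case},\qquad\Theta\big(L^{1+2\theta}\mu^{-2}\Delta\,\epsilon^{-4\theta}\big)\ \text{ for }\theta\in(\tfrac12,1).$$

**Remark 3.7** (i) For constant parameters with $r,\lambda,1/\alpha$ of order $L$, Theorem 3.5(b) gives a permanent residual of order at least $\sqrt\beta$. The choice $\beta=\mathcal O(\epsilon^2)$ in [1] is therefore necessary.

(ii) There is no conflict with [14]. Our three functions coincide on an open set that contains stationary points, so strict complementarity fails.

(iii) Other methods are faster on the same instance. Adding a dual perturbation of order $\epsilon$ to smoothed GDA gives $\mathcal O(\epsilon^{-3})$ iterations with dual steps $\mathcal O(1/L)$ [9, Theorem 3.3]. Theorem 3.5 shows that no tuning with such steps can replace this perturbation.

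**Remark 3.8** Extending Assumption 2.2 to $\theta=0$, as suggested in [1], would not cover nontrivial finite maxima if the assumption remains global. With $d$ functions, the dual residual at the $l$-th vertex is at most $\sqrt d\,(f-f_l)(x)$. For any $\theta\in[0,1)$, the assumption then forces $f-f_l$ to be either $0$ or at least $(\mu/\sqrt d)^{1/(1-\theta)}$. By continuity, the set of active functions is the same at every point of $\mathcal X$.

## 4. Conclusion and Future Directions

For $r_k\ge L$ and dual steps $\mathcal O(1/L)$, the exponents $4$ and $4\theta$, $\theta\in(\frac12,1)$, cannot be improved by tuning smoothed PLDA. The exponent 4 already appears on one fixed maximum of three smooth functions.

Our bounds control $\sum_k\alpha_k$, so they do not exclude acceleration by much longer dual steps. They also do not cover dual momentum. We do not know whether two functions suffice in Theorem 3.5.

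## Appendix A. Organization of the Appendix

Section A.2 proves Proposition 3.1 and the basic estimates for a primal move. Sections B, C and D prove Propositions 3.2, 3.3 and 3.4. Section E proves the theorems.

### A.1. Notations

In Sections A and B, constants in $O(\cdot)$ are independent of $R,\omega,\eta$ and the profile. Constants in $O_*(\cdot)$ may also depend on $R$ and $\omega$. By the order in which the constants are chosen, $O(R^{-2}+\omega^{-1})+O_*(\eta)$ can be made as small as we wish. We assume $R\ge3$ and $2R\eta\le1$. From Section C on, $R,\omega,\eta$ count as absolute constants.

A superscript $+$ denotes the value after a move. Let $e_\rho,e_\varphi$ be the polar unit vectors at $w$, and put

$$\Gamma:=\frac a\rho\in(0,1],\qquad p:=1+\frac{\rho a'}{a}\in[1,2],\qquad E(q):=p\,(P-\tfrac12)+2\kappa Q .$$

For $\rho\le1$ we have $\Gamma=1$ and $p=2$. Let $I=1$ if $\rho\le R\sigma$ and $I=0$ otherwise. Locally $\psi=\kappa(\varphi-\ln\rho)$ up to a constant, so

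$$\nabla_w\psi=\frac\kappa\rho(e_\varphi-e_\rho),\qquad\nabla_w\xi=\frac1\rho(e_\varphi+e_\rho).$$

These two gradients are orthogonal.

### A.2. Useful Technical Lemmas

**Proof of Proposition 3.1** On the support of $S$ we have $|b|\le2$. There the derivatives of order $k\le2$ of $b$, $j$ and $\rho^{-i\kappa}$ in $(w,v)$ are $O_*(\rho^{-k})$, and those of $\rho a$ are $O(a\rho^{1-k})$. Hence the corresponding derivatives of $S$ and $\nabla_yS$ are $O_*(a\rho^{1-k})$.

The function $S$ vanishes near every point with $w=0\ne v$. Near $w=v=0$ it is $O_*(\rho^2)$, with gradient $O_*(\rho)$. Since $a\le\min\{\rho,2\}$, it follows that $\nabla S$ is $O_*(1)$-Lipschitz.

The function $n$ is locally constant outside $\sigma/2\le\rho\le2R\sigma$. In this range $a=\rho$. Up to order two, each $w$-derivative of $n$ contributes a factor $O(1/\rho)$ and each $t$-derivative a factor $O(1/\sigma)$. More precisely, $\partial_tn=O(\eta/\sigma)$. Also $Z'=\omega/\sigma$ and $Z''=O(\omega/\sigma^2)$. Therefore

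$$\nabla^2M=O_*(1),\qquad\partial_tM=O(\omega\sigma),\qquad\nabla_wM=O(\sigma^2/\rho)\,\mathbf 1\{\sigma/2\le\rho\le2R\sigma\}=O(a).$$

For the last claim, take $y=j\rho^{-i\kappa}$ if some root has nonzero cutoff, and $y=0$ otherwise. Then $S\ge0$, and the bound on $M$ follows from $|n|\le1$. ■

**Lemma 1 (Descent direction)** *At a good state, $\nabla_yG=\rho ae^{i\psi}$, and $d:=-\nabla_xG$ satisfies*

$$
\begin{aligned}
d_w&=a\big[\big(-p(P-\tfrac12)-\kappa Q\big)e_\rho+\kappa Qe_\varphi\big]+160I\frac{\sigma^2}\rho\sin\zeta\,(e_\rho+e_\varphi)+O\big((R^{-2}+\omega^{-1})a\big),\\
d_v&=-2a(b-j),\\
d_t&=40\omega\sigma\big(1+4\operatorname{Im}(e^{-iZ}n)\big)+O(\eta\sigma).
\end{aligned}
$$

*Here $\operatorname{Im}(e^{-iZ}n)$ equals $-\sin\zeta$ if $I=1$, and $-\sin Z$ if $\rho\ge2R\sigma$. In particular, $d_w,d_v=O(a)$ and $d_t=O(\omega\sigma)$.*

**Proof** By (G2), the cutoff in $S$ equals 1 and has zero gradient. To first order, then, $S=\rho a\,(P-\frac12+|b-j|^2/\omega)$. Differentiate, using $(\rho a)'=pa$ and $\partial P/\partial\psi=-Q$. The last term of $S$ has $w$-gradient $O(a/\omega)$ and $v$-gradient $2a(b-j)$.

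If $I=1$, then $\operatorname{Re}(e^{-iZ}n)=\cos\zeta$ to first order, which gives the second term of $d_w$. If $I=0$, then $\nabla_wM=O(a/R^2)$ by the preceding proof. In $\partial_tM$, the terms containing $\sigma'$ are $O(\eta\sigma)$. ■

A primal move thus changes $w$ by $O(\eta\rho)$, changes $\sigma$ by a factor $1+O_*(\eta)$, and changes $Z$ by $O_*(\eta)$. We continue $j$ and $\psi$ continuously along the move.

**Lemma 2 (Effect of a primal move)** *A primal move from a good state satisfies*

$$b^+-j^+=(1-2\omega\Gamma\tau)(b-j)+O(\Gamma\tau),\tag{A.1}$$

$$\psi^+-\psi=\kappa\Gamma\tau\,(E(q)+e')\quad\text{with }|e'|\le\kappa^3,\tag{A.2}$$

*and $|\ln\sigma^+-\ln\sigma|\le\kappa^3\tau$. If $\rho\le1$, then also*

$$B^+-B\ge\tau\Big(-2(P-\tfrac12)-\kappa Q+30I\frac{\sigma^2}{\rho^2}-\kappa^3\Big).\tag{A.3}$$

**Proof** A dot denotes the derivative in the direction $d$. The functions $b,j,\psi$ have derivatives $O_*(\rho^{-k})$ of orders $k=1,2$, and $(w,v)$ moves by $O(\tau\Gamma\rho)$. By Taylor's theorem, their increments are $\tau\dot b$, $\tau\dot j$ and $\tau\dot\psi$ up to $O_*(\eta\Gamma\tau)$.

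The same holds for $B$ when $\rho\le1$. Indeed, after dividing $w$ and $t$ by the current values of $\rho$ and $\sigma$, its first two derivatives are $O_*(1)$ and the displacement is $O_*(\tau)$.

Lemma 1 gives $\dot b-\dot j=-2\omega\Gamma(b-j)+O(\Gamma)$, which proves (A.1). The second term of $d_w$ is orthogonal to $\nabla_w\psi$, so

$$\dot\psi=\kappa\Gamma\big(E(q)+O(R^{-2}+\omega^{-1})\big).$$

This proves (A.2). The increment of $\ln\sigma$ is $O_*(\eta\tau)$ because $|\sigma'|\le\eta$.

For (A.3), write $u=\sin\zeta$, so that $H'(\zeta)=(1-4u)(2+u)$. When the second term of $B$ is differentiated, all contributions except that of $\dot Z=\omega d_t/\sigma$ are $O(\omega^{-2})+O_*(\eta)$. The contribution of $\dot Z$ is $O(R^{-2})$ if $I=0$. Hence

$$\dot B=-2(P-\tfrac12)-\kappa Q+40I\frac{\sigma^2}{\rho^2}\big[4u+(1-4u)^2(2+u)\big]+O(R^{-2}+\omega^{-1})+O_*(\eta).$$

The bracket is at least $4u+(1-4u)^2=(4u-\frac12)^2+\frac34\ge\frac34$. ■

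## Appendix B. Proof of Proposition 3.2: Invariance

**Lemma 3 (Boundary signs)** *Suppose $h(q)=\frac54\kappa^2$, $|q|\ge\frac12$ and $p\in[1,2]$. Then $|E(q)|\ge0.3\kappa^2$ and $E(q)\,(3\kappa P-Q)>0$.*

**Proof** Write $P=\frac12(1+\kappa^2U)$ and $Q=\frac12\kappa V$. The two hypotheses on $q$ become

$$U=\tfrac52-3V,\qquad(V-1)(V-5)+\kappa^2U^2\ge0 .$$

For $V\in[1.1,4.9]$, the last expression is at most $-0.39+0.015<0$. Thus $V<1.1$ or $V>4.9$. Now

$$E(q)=\tfrac12\kappa^2\big(\tfrac52p-(3p-2)V\big),\qquad3\kappa P-Q=\tfrac12\kappa\,(3-V+3\kappa^2U).$$

If $V<1.1$, the first parenthesis is at least $2.2-0.8p\ge0.6$, and the second is positive because $U>-0.8$. If $V>4.9$, the first is at most $9.8-12.2p\le-2.4$, and the second is negative because $U<0$. ■

**Primal moves.** Since $|H|\le8$, condition (G1) gives $\rho\ge1.9\sigma$. A move changes $\rho/\sigma$ by at most ten percent, so $\rho^+\ge\sigma^+$.

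If $\rho>3\sigma$, then $B^+-\ln\sigma^+\ge\ln2.7-8/\omega^2>\ln2$. If $\rho\le3\sigma$, then Lemma 2 and $|q|\le2$ show that $B-\ln\sigma$ changes by at least

$$\tau\,(-3-2\kappa+30/9-2\kappa^3)\ge0 .$$

So (G1) is preserved. Condition (G2) is preserved by (A.1), once $2\omega\kappa$ exceeds the constant in $O(\Gamma\tau)$ and $2\omega\eta\le1$.

For (G3), assume $\tau>0$. The move rotates $q$ along the arc $q_u=qe^{iu(\psi^+-\psi)}$, $0\le u\le1$, so $|q|$ is unchanged. Keep $p$ at its current value. By (A.2), $|E(q_u)-E(q)|=O(\eta)\le\kappa^3$. Whenever $h(q_u)=\frac54\kappa^2$, Lemma 3 and (A.2) show that $\psi^+-\psi$ is nonzero and has the sign of $E(q_u)$. At such a point,

$$\frac{d}{du}h(q_u)=(\psi^+-\psi)\,(3\kappa\operatorname{Re}q_u-\operatorname{Im}q_u)>0 .$$

Hence $h(q_u)$ cannot fall below $\frac54\kappa^2$.

**Dual moves.** Only (G3) is affected. The map $y\mapsto q$ is a linear isometry, so

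$$q^+=\operatorname{proj}_{\mathcal T'}(q+u\mathbf e),\qquad|\mathbf e|=1,\quad|\mathbf e-1|\le\kappa,\quad0\le u\le2\alpha\rho a,\tag{B.1}$$

where $\mathcal T'$ is a triangle containing the unit disc and contained in the disc of radius 2. Assume $u>0$. Let $\mathbf n=1+3\kappa i$, so that $h(q)=\langle\mathbf n,q\rangle-\frac12$ and $|\mathbf n-\mathbf e|\le4\kappa$.

If $\langle\mathbf e,q^+\rangle\ge\frac34$, then $h(q^+)\ge\frac14-8\kappa>\frac54\kappa^2$. Otherwise put $\delta=q^+-q$. The projection satisfies $\langle u\mathbf e-\delta,q'-q^+\rangle\le0$ for all $q'\in\mathcal T'$. The choices $q'=q$ and $q'=\mathbf e$ give

$$|\delta|^2\le u\langle\mathbf e,\delta\rangle,\qquad u/4\le3|\delta| .$$

Thus $\langle\mathbf e,\delta\rangle\ge|\delta|/12$, and $h(q^+)-h(q)\ge(\frac1{12}-4\kappa)|\delta|\ge0$.

It remains to show $|q^+|\ge\frac12$. If $q^+\ne q+u\mathbf e$, then $q^+$ lies on the boundary of $\mathcal T'$, so $|q^+|\ge1$. Otherwise the segment from $q$ to $q^+$ has direction $\mathbf e$ and lies in $\{h\ge0\}$. At any of its points $q'$ with $|q'|=\frac12$, we have $\langle\mathbf e,q'\rangle\ge\frac12-2\kappa>0$. The modulus is strictly increasing there, so it cannot fall below $\frac12$.

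**The gradient bound.** Consider the vector $X$ with components

$$X_w=-\frac1pe_\rho+\Big(3-\frac1p\Big)e_\varphi,\qquad X_v=0,\qquad X_t=\frac{2I\sigma}{\omega\rho}.$$

It has norm at most 3. When $I=1$ we have $p=2$, and the terms of $\langle d,X\rangle$ containing $\sin\zeta$ cancel. By Lemma 1 and (G3),

$$\langle d,X\rangle=a\,h(q)+80I\frac{\sigma^2}\rho+O\big((R^{-2}+\omega^{-1})a\big)\ge\kappa^2a .$$

Therefore $\|d\|\ge\kappa^2a/3$. ■

## Appendix C. Proof of Proposition 3.3: Cost of Progress

On the half-plane $\{h\ge0\}$ we have $|q|\ge\frac13$, and the principal argument is smooth and 3-Lipschitz. At good states define

$$\ell:=B+\frac5{4\kappa}\arg q .$$

Then $|\ell-\ln\rho|\le C_0:=1+5\pi/(4\kappa)$.

**Lemma 4** *A primal move from a good state with $\rho\le1$ increases $\ell$ by at least $\kappa^2\tau/2$. A dual move changes $\ell$ by at most $C\alpha\rho^2$.*

**Proof** Under a primal move, $\arg q$ changes by $\psi^+-\psi$. Combining (A.2) and (A.3), with $p=2$ and $\Gamma=1$, gives

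$$\ell^+-\ell\ge\tau\big(\tfrac12h(q)-\tfrac94\kappa^3\big)\ge\tfrac12\kappa^2\tau .$$

Under a dual move, $B$ is unchanged and $|q^+-q|\le2\alpha\rho^2$ by (B.1). ■

Call a primal move *inner* if it starts with $\rho\le2R\sigma$. We first bound the total weight of the inner moves, using

$$W:=\exp\big(-2\min\{\ell,\,-C_0-1\}\big).$$

This function takes its minimum value whenever $\rho\ge\frac12$. Together with Lemma 4, this shows that no primal move increases $W$.

For small $\eta$, an inner move starts with $\ell\le\ln(2R\eta)+C_0\le-C_0-2$. It therefore decreases $W$ by at least $c\tau W\ge c\tau/\sigma^2$.

A dual move can change $W$ only if $\rho<\frac12$. In that case $W,W^+\le C/\rho^2$, so $W^+-W\le C\alpha$ by Lemma 4. Initially $W\le C\sigma(0)^{-2}$, and $W$ is always positive. Summing over all moves gives

$$\sum_{\text{inner moves}}\frac\tau{\sigma^2}\le C\Big(\sigma(0)^{-2}+\sum\alpha\Big).\tag{C.1}$$

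Next we measure the progress of $t$ by the nondecreasing function

$$J(t):=\int_0^t\sigma(u)^{-3}\,\mathbf 1\{\sin Z(u)\ge\sqrt3/2\}\,du .$$

An inner move changes $t$ by at most $C\tau\sigma$, so it increases $J$ by at most $C\tau/\sigma^2$. No other primal move increases $J$:

- If $\sin Z\ge\frac12$, then $d_t\le-40\omega\sigma+O(\eta\sigma)$ by Lemma 1, so $t^+\le t$.
- If $\sin Z<\frac12$, then $Z$ changes by less than $\pi/6$, so the indicator vanishes along the move.

By (C.1), reaching $t\ge T'$ requires $J(T')\le C(\sigma(0)^{-2}+\sum\alpha)$.

Finally, the interval $[Z(T),Z(T')]$ has length at least $\omega(T'-T)/\sigma(T)\ge\omega\ge4\pi$. The indicator equals 1 on at least one twelfth of it. Changing variables from $t$ to $Z$, and using that $\sigma$ is nonincreasing, we obtain

$$J(T')\ge\frac{Z(T')-Z(T)}{12\,\omega\,\sigma(T)^2}\ge\frac{T'-T}{12\,\sigma(T)^3}.$$

This proves (3.2). ■

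## Appendix D. Proof of Proposition 3.4: Runs of the Algorithm

Fix a horizon $K$. Put $g^k=\nabla_xG(x^k,y^k)$ and $\gamma_k=r_k/(\lambda_k+r_k)$. Then (3.1) reads

$$x^{k+1}-z^k=(1-\gamma_k)(x^k-z^k)-\gamma_k\,g^k/r_k.\tag{D.1}$$

Split $x$ into the blocks $x_{[1]}=(w,v)$ and $x_{[2]}=t$, with scales $a_1(x)=a(|w|)$ and $a_2(x)=\sigma(t)$. Each scale is a 1-Lipschitz function of its own block. Let $\nu:=2C_1/r_*$, and take $r_*$ large enough that $\nu\le\frac14$ and $1/r_*\le\eta$.

**Lemma 5 (Shadow sequence)** *There are points $\hat x^0=x^0,\hat x^1,\dots,\hat x^K$ such that*

$$\hat x^{k+1}=\hat x^k-\tau_kg^k,\qquad\frac{\beta_k}{\lambda_k+r_k}\le\tau_k\le\eta,\qquad\|x^k_{[l]}-\hat x^k_{[l]}\|\le2\nu\,a_l(\hat x^k)\quad(l=1,2).$$

**Proof** Set $\pi_K=1$ and define, backward in $k$,

$$\pi'_k=\beta_k+(1-\beta_k)\pi_{k+1},\qquad\pi_k=(1-\gamma_k)\pi'_k .$$

All these numbers lie in $[0,1]$. Let $\hat x^k=z^k+\pi_k(x^k-z^k)$. By the update of $z$ and (D.1),

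$$\hat x^{k+1}=z^k+\pi'_k(x^{k+1}-z^k)=\hat x^k-\frac{\pi'_k}{\lambda_k+r_k}\,g^k .$$

This gives the first two claims.

For the third, we show by induction that $\|x^k_{[l]}-z^k_{[l]}\|\le\nu a_l(z^k)$. This holds at $k=0$. If it holds at $k$, Proposition 3.1 gives

$$\|g^k_{[l]}\|/r_k\le(C_1/r_*)(1+\nu)\,a_l(z^k)\le\nu a_l(z^k).$$

By (D.1), $\|x^{k+1}_{[l]}-z^k_{[l]}\|\le\nu a_l(z^k)$. Hence $a_l(z^{k+1})\ge(1-\beta_k)a_l(z^k)$, and

$$\|x^{k+1}_{[l]}-z^{k+1}_{[l]}\|\le(1-\beta_k)\,\nu a_l(z^k)\le\nu a_l(z^{k+1}).$$

This completes the induction. Since $\hat x^k$ lies between $z^k$ and $x^k$, we have $a_l(\hat x^k)\ge(1-\nu)a_l(z^k)$, and the third claim follows. ■

We now check that the sequence $(\hat x^k,y^k)$ evolves by moves. Suppose $(\hat x^k,y)$ is good, and evaluate $\rho,a,\sigma$ at $\hat x^k$. Since $\sigma\le a$, Lemma 5 gives $\|x^k-\hat x^k\|\le4\nu a$. By Proposition 3.1, evaluating gradients at $x^k$ instead of $\hat x^k$ causes the following errors.

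- The error in $\nabla_{w,v}G$ is at most $4C_1\nu a$.
- If $\rho\le8R\sigma$, the error in $\partial_tG$ is at most $4C_1\nu a\le32RC_1\nu\sigma$. If $\rho>8R\sigma$, then $n=1$ near both points. There $\partial_tG$ is a function of $t$ alone, and the error is at most $2C_1\nu\sigma$.
- The error in $\nabla_yG$, which does not depend on $t$, is at most $2C_1a\cdot2\nu a\le4C_1\nu\rho a$.

Choose $r_*$ so large that $32RC_1\nu\le\eta/2$. Then $\hat x^k\to\hat x^{k+1}$ is a primal move whenever $(\hat x^k,y^k)$ is good.

The quadratic term adds $-my$ to the dual gradient. If $m=0$, or if $m\le\eta\sigma(T')^2/4$ and $\hat t^{k+1}\le T'$, its norm is at most $\eta\rho a/2$ at $\hat x^{k+1}$. In either case $y^k\to y^{k+1}$ is a dual move of size $\alpha_k$.

By Proposition 3.2, the states stay good as long as this condition holds. When $(\hat x^K,y^K)$ is good,

$$\|\nabla_xG(x^K,y^K)\|\ge(\kappa^2/3-2\eta)\,a(|\hat w^K|)\ge\tfrac14\kappa^2a(|\hat w^K|)\ge\tfrac14\kappa^2\sigma(\hat t^K).\tag{D.2}$$

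**(a)** If $\hat t^k\le T'$ for all $k\le K$, then (D.2) contradicts the hypothesis. So there is a first $k\le K$ with $\hat t^k>T'$. All transitions up to and including the one producing $\hat x^k$ are moves, and Proposition 3.3 applies.

**(b)** All transitions are moves, and $\alpha_k\le\Lambda\tau_k$ by Lemma 5. Write $\rho_k=|\hat w^k|$. By Lemma 4, there is an absolute $c_1\in(0,1]$ such that iteration $k$ does not decrease $\ell$ when $\rho_k\le c_1\Lambda^{-1/2}$.

Otherwise $\rho_{k+1}\ge\frac12c_1\Lambda^{-1/2}$, so the iteration ends with $\ell\ge\ln(\frac12c_1\Lambda^{-1/2})-C_0$. By induction, after every iteration,

$$\ell\ge\ln\min\{3\sigma(0),\tfrac12c_1\Lambda^{-1/2}\}-C_0 .$$

Hence $\rho_K\ge c\min\{\sigma(0),\Lambda^{-1/2}\}$. The claim follows from (D.2), since $a(\rho)\ge\min\{\rho,1\}$ and $K$ is arbitrary. ■

## Appendix E. Proofs of Theorems 3.5 and 3.6

### E.1. Lower bounds

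**Proof of Theorem 3.5(a) and (b)** Let $V_1,V_2,V_3$ be the vertices of $\mathcal T$, and put $f_l:=G(\cdot,V_l)/r_*$. By Proposition 3.1, these functions and their gradients are $O(C_1/r_*)$-Lipschitz, and their maximum is bounded below. After enlarging $r_*$, the instance $F=\sum_ly_lf_l$ is 1-smooth.

Let $Vy=\sum_ly_lV_l$. On the simplex, $F(x,y)=G(x,Vy)/r_*$. We have $V\mathbf 1=0$ and $VV^\top=6\,\mathrm{Id}$, so $V$ is a similarity from the simplex onto $\mathcal T$. Projection onto the simplex ignores multiples of $\mathbf 1$. Thus $(x^k,Vy^k,z^k)$ is a run on $G$ with parameters

$$r_*r_k,\qquad r_*\lambda_k,\qquad6\alpha_k/r_*\le\alpha_k,\qquad\beta_k .$$

We start from the preimage of the initial state. By (2.1), an $\epsilon$-GS iterate has $\|\nabla_xG\|\le2r_*\epsilon$.

It remains to choose the profile. For a small absolute constant $\sigma_0$ and $l\ge0$, set

$$\sigma_l=2^{-l}\sigma_0,\qquad\epsilon_l=\frac{\kappa^2\sigma_l}{12r_*},\qquad T_0=0,\qquad T_{l+1}=T_l+1+C_2\sigma_l^3\big(\sigma_0^{-2}+N(\epsilon_{l+2})\big).$$

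Let $\sigma=\sigma_0$ on $(-\infty,0]$, and

$$\sigma(t)=\sigma_l-\frac{\sigma_l}2\,\chi\Big(\frac{t-T_l}{T_{l+1}-T_l}\Big)\quad\text{on }[T_l,T_{l+1}].$$

The intervals have length at least 1, so the size and derivative conditions hold when $\sigma_0$ is small. By (3.3) and the monotonicity of $N$, we have $\sum_l\epsilon_l^4N(\epsilon_l)<\infty$. Therefore $\int_0^\infty\sigma\le\sum_l\sigma_l(T_{l+1}-T_l)<\infty$, and $\sigma$ is a profile.

Put $\epsilon_*=\epsilon_1$, and let $\epsilon\in(\epsilon_{l+2},\epsilon_{l+1}]$. Then $2r_*\epsilon<\kappa^2\sigma(T_{l+1})/4$. Proposition 3.4(a), with $m=0$ and $(T,T')=(T_l,T_{l+1})$, gives

$$\sum_{k<K}\alpha_k\ge N(\epsilon_{l+2})\ge N(\epsilon).$$

This proves (a). Part (b) follows from Proposition 3.4(b) with $6\Lambda$ in place of $\Lambda$. ■

**Proof of Theorem 3.6(a)** Let $C_3\ge4$ be a large absolute constant and $c_2$ a small one. Set

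$$s_0=\frac s{C_3},\qquad\delta=\frac{24r_*\epsilon}{\kappa^2Ls_0},\qquad T'=\frac{c_2\Delta}{Ls_0^2\delta},\qquad\sigma(t)=\frac\delta{1+(\max\{t,0\}/T')^3}.$$

The hypothesis on $\epsilon$ makes $\delta$ as small as we need and $T'/\delta\asymp L\Delta/\epsilon^2$ as large as we need. So $\sigma$ is a profile, with $\sigma(T')=\delta/2$ and $\int_0^\infty\sigma\le2\delta T'$.

Take $m=0$ in the concave case and $m=\eta\delta^2/16$ in the KŁ case. On $\mathbb R^5\times s_0\mathcal T$, define

$$F(x,y)=\frac{Ls_0^2}{r_*}\Big[G\Big(\frac x{s_0},\frac y{s_0}\Big)-\frac m2\Big|\frac y{s_0}\Big|^2\Big],$$

and start from $s_0$ times the initial state. We may assume $r_*\ge C_1+1$. Then $F$ is $L$-smooth and $\operatorname{diam}\mathcal Y\le4s_0\le D$.

*Initial gap.* At $x^0$ we have $|F|\le C\epsilon^2/L$ and $\|\nabla_xF\|\le C\epsilon$ for all $y\in\mathcal Y$. Also

$$p_{3L}(x^0)\le f(x^0),\qquad d_{3L}(y^0,x^0)\ge F(x^0,y^0)-\frac{\|\nabla_xF(x^0,y^0)\|^2}{4L}.$$

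Hence $\Phi(x^0,y^0,x^0)\le C\epsilon^2/L$. Proposition 3.1 gives $\inf f\ge-C(c_2\Delta+\epsilon^2/L)$. So the gap is at most $\Delta$.

*KŁ property.* In the KŁ case, $F(x,\cdot)$ is strongly concave with modulus $m_F=Lm/r_*$. We have $32m_Fs_0^2=c_3\epsilon^2/L$, where $c_3$ is absolute and does not depend on $C_3$.

Let $\varrho$ be the dual residual at $(x,y)$, and let $g=f(x)-F(x,y)$. Strong concavity gives $\varrho^2\ge2m_Fg$, and concavity gives $\varrho\ge g/(4s_0)$. Since $\theta\ge\frac12$,

$$\varrho=(\varrho^2)^{1-\theta}\varrho^{2\theta-1}\ge\frac{(32m_Fs_0^2)^{1-\theta}}{4s_0}\,g^\theta\ge\frac{C_3\min\{1,c_3\}}4\,\mu g^\theta .$$

So Assumption 2.2 holds once $C_3$ is large.

*Lower bound.* Dividing a run on $F$ by $s_0$ gives a run on $G-\frac m2|y|^2$, with smoothing parameters $r_*r_k/L\ge r_*$ and dual steps $L\alpha_k/r_*$. At an $\epsilon$-GS iterate,

$$\|\nabla_xG\|\le\frac{2r_*\epsilon}{Ls_0}<\frac{\kappa^2\sigma(T')}4 .$$

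Apply Proposition 3.4(a) with $T=0$. Since $T'/\delta$ is large, the term $\sigma(0)^{-2}$ can be absorbed, and

$$\sum_{k<K}\alpha_k\ge\frac{cT'}{L\delta^3}\ge\frac{cL^2\Delta s^2}{\epsilon^4}.\qquad■$$

### E.2. Upper bounds

We quote three estimates from [1], whose analysis of the primal step builds on [4]. Take $r=3L$, $\lambda=L$, $\alpha=c_4/L$ and $0<\beta\le c_4$, where $c_4\le1/10$ is a small absolute constant. Let $x_r(y,z)$ and $x_r^*(z)$ be the minimizers defining $d_r$ and $p_r$. Put

$$y^k_+=\operatorname{proj}_{\mathcal Y}\big(y^k+\alpha\nabla_yF(x_r(y^k,z^k),y^k)\big),\qquad e_k=\|y^k-y^k_+\|,$$

$$u_k=L\|x_r^*(z^k)-x_r(y^k_+,z^k)\|^2,\qquad R_k=\max\{\|x^{k+1}-x^k\|,\ e_k,\ \|x^{k+1}-z^k\|\},$$

and $\Phi^k=\Phi(x^k,y^k,z^k)$. Under Assumption 2.1 with $\operatorname{diam}\mathcal Y\le D$, the following hold for a single iteration.

1. By [1, Proposition 3.2],
$$\Phi^k-\Phi^{k+1}\ge cL\big(\|x^{k+1}-x^k\|^2+e_k^2+\beta\|x^{k+1}-z^k\|^2\big)-84\beta u_k .$$
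2. By [1, Lemma 7], $u_k\le CLDe_k$. Under Assumption 2.2, also $u_k^\theta\le CLe_k/\mu$ by [1, Proposition 3.3].
3. By [1, Lemma 8] and its proof, $(x^{k+1},y^{k+1})$ is $CLR_k$-GS.

The potential $\Phi$ does not depend on $\beta$, so $\beta$ may change between iterations.

**Lemma 6** *For any $\epsilon>0$, define $s$ as in Theorem 3.6 and put $\Pi=\max\{1,L^2s^2/\epsilon^2\}$. Let $\beta=c_5/\Pi$ for a small absolute constant $c_5$. Then $\Phi^{k+1}\le\Phi^k+\epsilon^2/L$. If $(x^{k+1},y^{k+1})$ is not $\epsilon$-GS, then $\Phi^{k+1}\le\Phi^k-c\epsilon^2/(L\Pi)$.*

**Proof** Let $\gamma\in(0,1)$, and suppose first that $u_k>\gamma\epsilon^2/L$. Estimate 2 gives

$$u_k\le\frac{Lu_k^2}{\gamma\epsilon^2}\le\frac{CL^3D^2e_k^2}{\gamma\epsilon^2}.$$

In the KŁ case it also gives

$$u_k=u_k^{2\theta}u_k^{1-2\theta}\le\frac{CL^2e_k^2}{\gamma\mu^2}\Big(\frac{\epsilon^2}L\Big)^{1-2\theta}.$$

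Whatever the size of $u_k$, we therefore have $u_k\le\gamma\epsilon^2/L+C\gamma^{-1}\Pi Le_k^2$. If $c_5$ is small compared with $\gamma$, estimate 1 becomes

$$\Phi^k-\Phi^{k+1}\ge\beta\,\big(cLR_k^2-84\gamma\epsilon^2/L\big).$$

If the new iterate is not $\epsilon$-GS, then $R_k>\epsilon/(CL)$ by estimate 3. Both claims follow by taking $\gamma$ to be a small absolute constant. ■

**Proof of Theorem 3.6(b)** Here $\Pi=L^2s^2/\epsilon^2$. Since $\Phi\ge\inf f$, Lemma 6 allows at most $CL\Delta\Pi/\epsilon^2$ iterations before an $\epsilon$-GS iterate appears. ■

**Proof of Theorem 3.5(c)** Fix $D>0$ with $D\ge\operatorname{diam}\mathcal Y$, and run in stages $l=0,1,\dots$. Stage $l$ uses the parameters of Lemma 6 for $\epsilon=2^{-l}$ and $s=D$. It ends when it produces a $2^{-l}$-GS iterate.

Let $n_l$ be the length of stage $l$. By Lemma 6 it is finite, and for a constant $c'>0$ depending only on $L$ and $D$,

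$$c'\sum_l16^{-l}(n_l-1)\le\Phi^0-\inf f+\sum_l4^{-l}/L<\infty .$$

Since $K(2^{-l})\le n_0+\dots+n_l$, it follows that

$$\sum_l16^{-l}K(2^{-l})\le\frac{16}{15}\sum_l16^{-l}n_l<\infty .$$

The function $K$ is nonincreasing, so $\int_0^1\epsilon^3K(\epsilon)\,d\epsilon<\infty$. ■
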